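\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic,geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\sX}{\mathcal X}
\newcommand{\sY}{\mathcal Y}
\newcommand{\sP}{\mathcal P}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbE}{\mathbb E}
\newcommand{\ind}[1]{\bm 1\{#1\}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\title{The Sampling Threshold for\\ Nonparametric Preference Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many ratings are needed to recover the personalized rankings of $n_2$ users over $n_1$ items. Ratings have the form $g_u(f(x_i,y_u))$, with latent features $x_i,y_u$, a Lipschitz function $f$ and unknown increasing functions $g_u$, and each is observed with probability $p$. Katz-Samuels and Scott proved that all well-separated pairs can be ordered correctly for all users when $p\ge\min(n_1,n_2)^{-1/2+\alpha}$, and left open whether the exponent of $n_2$ can be improved. Under their assumptions, we give a polynomial-time algorithm that needs only $\min(n_1,n_2)\,p\ge C\log\max(n_1,n_2)$ and $n_2p^2\to\infty$. We prove that every algorithm needs both conditions, up to the value of $C$. Finally, we show that the second condition disappears when the item distribution has connected support, so that for an $n\times n$ matrix $O(n\log n)$ ratings suffice in place of $n^{3/2+\alpha}$.
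\end{abstract}

\section{Introduction}

A recommender system sees a few ratings from each user and must rank all of the items for each of them. \citet{ks} introduced a nonparametric model for this task, in which utilities are a Lipschitz function of latent features and every user reports them on a private scale. Their main theorem concerns strictly increasing scales. It states that, with high probability, their algorithm Multi-Rank makes no mistake on any pair of items whose utilities differ by more than $2\epsilon$, provided that
\begin{equation}\label{old}
p\ge\max\big(n_1^{-1/2+\alpha},\,n_2^{-1/2+\alpha}\big)
\end{equation}
for some $\alpha>0$. The first term arises because Multi-Rank compares two users on items that both have rated. The second arises because it compares two items through users who have rated both. They conjectured that the second term is inherent in Multi-Rank and left open whether a different algorithm can avoid it.

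In this paper, we determine the sampling threshold for this problem. Write $m=\min(n_1,n_2)$ and $n=\max(n_1,n_2)$. Our contributions are as follows. (i) Under the assumptions of \citet{ks}, we obtain the same conclusion in polynomial time with \eqref{old} replaced by
\begin{equation}\label{new}
mp\ge C\log n\qquad\text{and}\qquad n_2p^2\to\infty .
\end{equation}
(ii) We show that the first condition in \eqref{new} is enough when the range of each user's utilities has no large gaps, as is the case for connected item spaces. If, in addition to connectedness, ties have probability zero, no identifiability assumption is needed. (iii) We prove that both conditions in \eqref{new} are necessary for every algorithm, the first up to the constant $C$. Thus the $n_2^{-1/2}$ barrier is real for the model as a whole, and it is caused by gaps in the utilities.

\section{Related Work}

The closest work is \citet{ks}. We take from it the model, the loss, the two distributional assumptions and the use of the Copeland procedure in the last step. \citet{liu} study neighbor selection in a related model with Plackett--Luce noise and one-dimensional features, where each user ranks a constant fraction of the items. We know of no earlier improvement of \eqref{old} for the exact recovery criterion considered here, and of no earlier lower bound for it.

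More is known when the ratings share a common scale. \citet{lee} analyze a neighborhood method for Lipschitz latent variable models, and \citet{chatterjee} bounds the mean squared error of singular value thresholding. \citet{borgs} obtain entrywise consistency at sampling rates down to $\log^{1+\kappa}(n)/n$ when the latent function has constant rank. \citet{ganti} allow one monotone transformation of a low-rank matrix. These results do not cover a separate, possibly discontinuous transformation for every user. Theorem~\ref{lower_gap} shows that such transformations can raise the threshold polynomially.

Our method uses several existing ideas. \citet{wu} cluster users by applying a spectral method to their net-win vectors, and recover the parameters of most users in a mixture of Bradley--Terry models. Our quantile vectors play the role of their net-win vectors, and we split the sample in a similar way. Our users need not form clusters, so we search a grid in the leading singular subspace, a device known as subspace enumeration \citep{kolla,abs}. Lemma~\ref{borda} is in the spirit of the analysis of Borda ranking by \citet{cfr}. Deducing comparisons from short paths is classical in parallel sorting \citep{bt}, and \citet{ajtai} use short paths and win counts to sort with imprecise comparisons. The argument from empty rows in Theorem~\ref{lower_log} is standard in matrix completion \citep{ct}.

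\section{Setup}

\textbf{Notation:} Let $[k]=\{1,\dots,k\}$. Throughout, $m=\min(n_1,n_2)\ge2$ and $n=\max(n_1,n_2)$. We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix.

\textbf{Nonparametric Model:} We work in the continuous ratings setting of \citet{ks}; their discrete ratings setting is not treated here.
\begin{enumerate}
\item $\sX$ and $\sY$ are compact metric spaces with Borel probability measures $\sP_\sX$ and $\sP_\sY$, and every open ball of $\sY$ has positive measure.
\item The hidden features $x_1,\dots,x_{n_1}\sim\sP_\sX$ and $y_1,\dots,y_{n_2}\sim\sP_\sY$ are drawn independently.
\item The utilities are $F_{iu}=f(x_i,y_u)$, where $|f(x,y)-f(x',y')|\le\max(d_\sX(x,x'),d_\sY(y,y'))$. The ratings are $H_{iu}=g_u(F_{iu})$, where each $g_u$ is strictly increasing. Both $f$ and the $g_u$ are unknown.
\item The set $\Omega$ of observed entries contains each $(i,u)$ with a known probability $p$, independently of everything else.
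\end{enumerate}

\textbf{Task:} A \emph{ranking} is a permutation of $[n_1]$, with larger values for preferred items. We seek a ranking $\sigma(\cdot,u)$ for each user such that
\[
\dis_\epsilon(\sigma,H)=\sum_{u=1}^{n_2}\sum_{i<j}\ind{|F_{iu}-F_{ju}|>\epsilon}\,\ind{(H_{iu}-H_{ju})(\sigma(i,u)-\sigma(j,u))<0}
\]
equals zero.

\section{Algorithm}

Our algorithm, Pivot-Rank (Algorithm~\ref{alg_main}), first computes a dissimilarity $D(u,v)$ between users. It then compares two items for user $u$ by way of a third item, the pivot, using the ratings of users similar to $u$.

\begin{algorithm}[ht]
\caption{Pivot-Rank}\label{alg_main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} observed ratings, $p$, an integer $d\ge1$, $t\in(0,1]$, and optionally a threshold $\theta$
\STATE $(D,\widehat Q,\Omega_1)=\text{User-Distance}(d)$
\FOR{$u\in[n_2]$}
\STATE For all $i\ne l$, compute the cost $c_u(i,l)$ in \eqref{cost}
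\STATE If $\theta$ is given, set $A_{u,i,l}=\ind{c_u(i,l)\le\theta}$; otherwise set $A_{u,i,l}=\ind{c_u(i,l)\le c_u(l,i)}$
\STATE Set $A_{u,i,i}=1$, and let $\widehat\sigma(\cdot,u)$ rank items with larger $\sum_lA_{u,i,l}$ higher
\ENDFOR
\RETURN $\widehat\sigma$
\end{algorithmic}
\end{algorithm}

In the sparse regime, most pairs of users have no rated item in common. User-Distance (Algorithm~\ref{alg_dist}) therefore builds a short list $\Pi$ of complete rankings, and regards two users as similar if some ranking on the list fits both. Let $\psi(s)=\ind{s>0}+\frac12\ind{s=0}$. For a nonempty $S\subset[n_1]$ and a ranking $\pi$, define
\begin{align*}
q_v(i;S)&=\frac1{|S|}\sum_{k\in S}\psi(H_{iv}-H_{kv}),\\
L_v(\pi;S)&=\binom{|S|}{2}^{-1}\sum_{\{i,j\}\subset S}\ind{(H_{iv}-H_{jv})(\pi(i)-\pi(j))<0},
\end{align*}
with $L_v(\pi;S)=1$ whenever $|S|<2$. The quantile of item $i$ for user $v$ is $Q_{iv}=q_v(i;[n_1])$, and we write $L_v(\pi)=L_v(\pi;[n_1])$. Ties in any sorting step are broken by index.

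\begin{algorithm}[ht]
\caption{User-Distance}\label{alg_dist}
\begin{algorithmic}[1]
\STATE Independently place each element of $\Omega$ in $\Omega_1$ only, in $\Omega_2$ only, in both, or in neither, with probabilities $\frac12-\frac p4,\frac12-\frac p4,\frac p4,\frac p4$. Let $N_s(v)=\{i:(i,v)\in\Omega_s\}$
\STATE For $(i,v)\in\Omega_1$, set $\widehat Q_{iv}=q_v(i;N_1(v))$ and $Z_{iv}=\frac2p\widehat Q_{iv}$. Elsewhere set $Z_{iv}=0$
\STATE Let $\omega_1,\dots,\omega_{d'}$ be leading orthonormal left singular vectors of $Z$, where $d'=\min(d,n_1)$
\STATE Let $\Pi$ consist of the rankings that sort the vectors $\sum_sa_s\omega_s$, for $a\in\{-d,\dots,d\}^{d'}$
\STATE Set $D(u,v)=\min_{\pi\in\Pi}\big[L_u(\pi;N_2(u))+L_v(\pi;N_2(v))\big]$ for all $u,v$
\RETURN $(D,\widehat Q,\Omega_1)$
\end{algorithmic}
\end{algorithm}

The first step makes $\Omega_1$ and $\Omega_2$ independent Bernoulli samples of rate $p/2$. We say that a pair of users $(v,w)$ \emph{certifies $i$ over $l$} in either of two cases.
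\begin{itemize}
\item \emph{Observed pivot:} for some item $k$, the entries $(i,v),(k,v),(k,w),(l,w)$ lie in $\Omega$, $H_{iv}\ge H_{kv}$ and $H_{kw}\ge H_{lw}$. We allow $v=w$ and $k=l$, which gives a direct comparison.
\item \emph{Hidden pivot:} $(i,v),(l,w)\in\Omega_1$ and $\widehat Q_{iv}>\widehat Q_{lw}+2t$.
\end{itemize}
In the second case, counting shows that some item lies below $i$ for $v$ and above $l$ for $w$, although neither user need have rated it. The cost of preferring $i$ to $l$ on behalf of $u$ is
\begin{equation}\label{cost}
c_u(i,l)=\min\big\{\max(D(u,v),D(v,w),D(w,u)):(v,w)\text{ certifies $i$ over $l$}\big\},
\end{equation}
where $\min\emptyset=\infty$. We call the version without $\theta$ \emph{threshold-free}. Both versions use one singular value decomposition and $(2d+1)^dn^{O(1)}$ further operations. Both depend on the ratings only through the order that each user induces on the rated items.

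\section{Analysis of Algorithm}

We recall the two assumptions of \citet{ks}. Let $x,x'\sim\sP_\sX$ be independent, and put
\[
\rho(y,z)=\Pr\big([f(x,y)-f(x',y)][f(x,z)-f(x',z)]\ge0\big).
\]

\begin{defn}
Let $r$ be positive and nondecreasing. A point $y\in\sY$ is \emph{$r$-discerning} if $\Pr(|f(x,y)-f(x',y)|\le2s)<r(s)$ for every $s>0$. It is \emph{$(\epsilon,\delta)$-discriminative} if $\rho(y,z)<1-\delta$ whenever $d_\sY(y,z)\ge\epsilon$.
\end{defn}

Let $\tau(s)=\inf_{z\in\sY}\sP_\sY(\{y:d_\sY(y,z)\le s\})$. This is positive for $s>0$: finitely many open balls of radius $s/2$ cover $\sY$, and every closed ball of radius $s$ contains one of them.

\subsection{General Setting}\label{sec_general}

Given $\epsilon,\delta,\eta>0$ with $r(\eta)<\delta/2$, and any $\theta\in(2r(\eta),\delta)$, define the constants
\begin{gather*}
h=\min\Big(\eta,\frac{\epsilon}{24}\Big),\qquad \tau_0=\tau\Big(\frac h2\Big),\qquad \Lambda=\frac{1+\diam(\sX)/h}{\tau_0},\\
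\Delta=\min(1,\ \theta-2r(\eta),\ \delta-\theta),\qquad \zeta=\frac{\Delta\sqrt{\tau_0}}{800}.
\end{gather*}
None of them depends on $n_1$, $n_2$, $p$ or the $g_u$. Let
\[
R=13\Lambda n^2\Big[(2d+1)^d\exp\Big(-\frac{\zeta^2mp}{32}\Big)+\exp\Big(-\frac{t^2n_1p}{16}\Big)\Big].
\]

\begin{thm}\label{main}
Let $\epsilon,\delta,\eta>0$ and $r(\eta)<\delta/2$. Assume that $\sP_\sY$-almost every $y$ is $r$-discerning and $(\frac\epsilon2,\delta)$-discriminative. If $\theta\in(2r(\eta),\delta)$, $d\ge\zeta^{-2}$ and $t\in(0,1]$, then the output of Pivot-Rank satisfies
\[
\Pr\big(\dis_{2\epsilon}(\widehat\sigma,H)>0\big)\le R+8\Lambda\exp\Big(-\frac{\tau_0n_2p^2}{8}\Big).
\]
The threshold-free version satisfies the same bound with $\dis_{3\epsilon}$ in place of $\dis_{2\epsilon}$.
\end{thm}

The parameters $d$ and $t$ can be chosen without knowledge of the model. Take
\begin{equation}\label{params}
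d=\big\lceil\sqrt{\log n}\,\big\rceil,\qquad t=\min\Big(1,\ 8\sqrt{\frac{\log n}{n_1p}}\Big).
\end{equation}
Then $(2d+1)^d=n^{o(1)}$, so the running time is polynomial.

\begin{cor}\label{cor_main}
Fix a model and $\theta$ as in Theorem~\ref{main}, and use \eqref{params}. If $n\to\infty$, $mp\ge160\zeta^{-2}\log n$ and $n_2p^2\to\infty$, then $\Pr(\dis_{2\epsilon}(\widehat\sigma,H)>0)\to0$, uniformly over the $g_u$.
\end{cor}

We make three remarks. First, the distributional hypotheses of Theorem~1 of \citet{ks} imply ours, and the regime of their Corollary~1 lies within that of Corollary~\ref{cor_main}. The requirement $p\ge n_1^{-1/2+\alpha}$ is gone. For example, when $n_2=n_1^2$, each user needs $O(\log n_1)$ ratings instead of $n_1^{1/2+\alpha}$. Second, the last term in Theorem~\ref{main} has no prefactor depending on $n$. This is why $n_2p^2$ may diverge arbitrarily slowly, and why the result matches Theorem~\ref{lower_gap} without a logarithmic loss. Third, unlike Multi-Rank, Pivot-Rank uses a model-dependent threshold to reach slack $2\epsilon$; without it the slack is $3\epsilon$. We have not optimized the numerical constants.

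We now outline the proof. We cover the users by a bounded number of groups of small diameter. The average quantile vector of each group lies close to the leading singular subspace of $Z$, even though individual columns of $Q$ may not. Sorting a nearby grid vector gives a ranking that fits every member of the group. Hence $D\le\theta$ within groups, while the discriminative assumption gives $D>\theta$ for distant users. A certificate of cost at most $\theta$ can therefore be wrong by at most $3\epsilon/2$ in utility.

It remains to certify every pair separated by more than $\epsilon/2$. Each such pair crosses one of a bounded number of cuts on which a whole group agrees. Only $O(j^2)$ pairs across a cut have fewer than $j$ possible pivots, and the chance that a pair has no certificate decays geometrically in its number of possible pivots. The union bound over pairs is thus a convergent series.

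\subsection{Gapless Setting}\label{sec_gapless}

The term involving $n_2p^2$ comes from items that are far apart in utility but almost adjacent in rank. The next condition rules them out.

\begin{defn}
The model is \emph{$(s,\lambda)$-gapless} if, for every $y\in\sY$, every open interval $I$ of length $s$ in the convex hull of $f(\supp\sP_\sX,y)$ satisfies $\sP_\sX(\{x:f(x,y)\in I\})\ge\lambda$.
\end{defn}

\begin{prop}\label{connected}
If $\supp\sP_\sX$ is connected, then for every $s>0$ the model is $(s,\lambda(s))$-gapless for some $\lambda(s)>0$.
\end{prop}

\begin{thm}\label{gapless}
In the setting of Theorem~\ref{main}, assume also that the model is $(\frac\epsilon4,\lambda)$-gapless and that $t<\lambda/6$. Then
\[
\Pr\big(\dis_{2\epsilon}(\widehat\sigma,H)>0\big)\le R,
\]
and the threshold-free version satisfies the same bound for $\dis_{3\epsilon}$. In particular, with the parameters \eqref{params}, these probabilities are $O(n^{-2})$ whenever $mp\ge\max(160\zeta^{-2},2500\lambda^{-2})\log n$.
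\end{thm}

The same algorithm achieves Theorems~\ref{main} and~\ref{gapless}, and with \eqref{params} it need not know which one applies. For connected item spaces without ties, we can also drop the discerning and discriminative hypotheses.

\begin{cor}\label{cor_connected}
Assume that $\supp\sP_\sX$ is connected and that, for every $y$, the law of $f(x,y)$ under $x\sim\sP_\sX$ has no atoms. Run threshold-free Pivot-Rank with \eqref{params}. For every $\epsilon>0$ there is a constant $C$, depending on $\epsilon$ and the model but not on the $g_u$, such that $\Pr(\dis_\epsilon(\widehat\sigma,H)>0)=O(n^{-2})$ whenever $mp\ge C\log n$.
\end{cor}

\section{Necessary Conditions for $\dis_\epsilon(\sigma,H)=0$}\label{sec_lower}

In this section, we show that the sampling conditions above cannot be weakened. An estimator may be randomized, may use unlimited computation, and may know $f$, $\sP_\sX$ and $\sP_\sY$. Fix $0<\epsilon\le\frac1{10}$. Both models below satisfy the distributional hypotheses of Theorem~\ref{main}, and of Theorem~1 of \citet{ks}, with $r(s)=5s$, $\delta=\epsilon$ and $\eta=\epsilon/20$. Since $\dis_{3\epsilon}\le\dis_{2\epsilon}$, the bounds apply to both values of the slack.

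\begin{thm}\label{lower_gap}
Let $\sP_\sX$ be uniform on $\sX=[-2,-1]\cup[1,2]$, let $\sY$ be a single point, and let $f(x,y)=x$. For all $n_1,n_2\ge2$, all $p$ and every estimator $\widehat\sigma$, there are strictly increasing $g_1,\dots,g_{n_2}$ such that
\[
\Pr\big(\dis_{3\epsilon}(\widehat\sigma,H)>0\big)\ge\tfrac1{24}(1-p^2)^{n_2}.
\]
\end{thm}

Here all users have the same ranking. The two items on either side of the gap have very different utilities, but the private scales can hide this. Their order can then be learned only from a user who has rated both.

\begin{thm}\label{lower_log}
Let $\sP_\sX$ and $\sP_\sY$ be uniform on $\sX=[0,1]$ and $\sY=\{-1,1\}$, let $f(x,y)=xy$, and let every $g_u$ be the identity. For all $n_1,n_2\ge2$, all $p$ and every estimator $\widehat\sigma$,
\[
\Pr\big(\dis_{3\epsilon}(\widehat\sigma,H)>0\big)\ge\tfrac1{50}\big(1-\exp(-n(1-p)^m)\big).
\]
\end{thm}

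Suppose that $p\le\frac12$. The first bound is at least $\frac1{24}e^{-2n_2p^2}$, so $n_2p^2\to\infty$ is necessary in Corollary~\ref{cor_main}, and the last term of Theorem~\ref{main} has the correct form. The second bound exceeds $\frac1{100}$ when $mp\le\frac12\log n$. Its model is connected and has no atoms, so the logarithmic condition is necessary, up to the constant, in Corollary~\ref{cor_main}, Theorem~\ref{gapless} and Corollary~\ref{cor_connected}.

\appendix

\section{Outline}

Sections~\ref{app_general} and~\ref{app_gapless} prove the upper bounds in the general and gapless settings. The lemmas that they use are proved in Section~\ref{app_lemmas}. Section~\ref{app_lower} proves the lower bounds, and Section~\ref{app_bounds} collects concentration inequalities.

The following groups of users appear throughout. Let $\sY_0$ be the set of $r$-discerning points, and let $z_1,\dots,z_J$ be a maximal subset of $\sY_0$ with pairwise distances greater than $h$. The closed balls of radius $h/2$ around these points are disjoint, so $J\le1/\tau_0$. Put
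\[
W_a=\{v\in[n_2]:d_\sY(y_v,z_a)\le h\},\qquad a\in[J].
\]
By maximality, almost surely every user belongs to some $W_a$. The groups may overlap.

\section{Proofs for Section~\ref{sec_general}}\label{app_general}

\begin{proof}[Proof of Theorem~\ref{main}]
Define the events
\begin{align*}
E_1&=\{\text{the $W_a$ cover $[n_2]$, and $|W_a|\ge\tau_0n_2/2$ for all $a$}\},\\
E_2&=\{D(u,v)\le\theta\text{ for all $a$ and all $u,v\in W_a$}\},\\
E_3&=\{D(u,v)>\theta\text{ whenever }d_\sY(y_u,y_v)\ge\epsilon/2\},\\
E_4&=\{|\widehat Q_{iv}-Q_{iv}|\le t\text{ for all }(i,v)\in\Omega_1\}.
\end{align*}
By Lemmas~\ref{sampling} and~\ref{distance}, the probability that one of them fails is at most
\begin{equation}\label{base}
11\Lambda n^2(2d+1)^de^{-\zeta^2mp/32}+3n^2e^{-t^2n_1p/16}.
\end{equation}
We will establish, for all $u$ and all $i\neq l$, the implications
\begin{align}
c_u(i,l)\le\theta&\ \Longrightarrow\ F_{lu}\le F_{iu}+3\epsilon/2,\label{sound}\\
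F_{iu}>F_{lu}+\epsilon/2&\ \Longrightarrow\ c_u(i,l)\le\theta.\label{complete}
\end{align}

\textbf{Proof of \eqref{sound}.} Work on $E_3\cap E_4$, and let $(v,w)$ attain $c_u(i,l)\le\theta$. We claim that some item $k$ has $F_{iv}\ge F_{kv}$ and $F_{kw}\ge F_{lw}$. For an observed pivot, this holds because $g_v$ and $g_w$ are strictly increasing. For a hidden pivot, $E_4$ gives $Q_{iv}>Q_{lw}$. If there were no such $k$, we would have the contradiction
\[
n_1Q_{iv}\le|\{k:F_{kv}\le F_{iv}\}|\le|\{k:F_{kw}<F_{lw}\}|\le n_1Q_{lw}.
\]
By $E_3$, the features $y_u,y_v,y_w$ are within $\epsilon/2$ of one another. Therefore
\[
F_{lu}\le F_{lw}+\tfrac\epsilon2\le F_{kw}+\tfrac\epsilon2\le F_{kv}+\epsilon\le F_{iv}+\epsilon\le F_{iu}+\tfrac{3\epsilon}2.
\]

\textbf{Proof of \eqref{complete}.} Condition on features for which $E_1$ holds. For $a\in[J]$ and $s\in h\mathbb Z$, let
\[
U_{a,s}=\{i:f(x_i,z_a)>s+2h\},\qquad V_{a,s}=\{l:f(x_l,z_a)\le s\}.
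\]
Every user in $W_a$ strictly prefers every item of $U_{a,s}$ to every item of $V_{a,s}$. The values of $f(\cdot,z_a)$ lie in an interval of length $\diam(\sX)$, so both sets are nonempty for at most $\Lambda$ pairs $(a,s)$. Apply Lemma~\ref{pivot} to each of these pairs. Except with probability
\begin{equation}\label{pivot_error}
8\Lambda e^{-\tau_0n_2p^2/8}+2\Lambda n^2e^{-\tau_0n_2p/32},
\end{equation}
every $(i,l)$ in every $U_{a,s}\times V_{a,s}$ is certified by a pair of users in $W_a$.

Now let $u\in W_a$ and $F_{iu}>F_{lu}+\epsilon/2$. Then $f(x_i,z_a)-f(x_l,z_a)>\epsilon/2-2h\ge3h$. If $s$ is the least multiple of $h$ with $s\ge f(x_l,z_a)$, it follows that $(i,l)\in U_{a,s}\times V_{a,s}$. The certifying users lie in $W_a$, so $E_2$ gives $c_u(i,l)\le\theta$.

\textbf{Conclusion.} Since $\zeta^2\le\tau_0$, the sum of \eqref{base} and \eqref{pivot_error} is at most the stated bound. This is a union bound, so no independence between $D$ and the certificates is needed. When \eqref{sound} and \eqref{complete} hold, Lemma~\ref{copeland} with $\alpha=\epsilon/2$ and $\beta=3\epsilon/2$ gives $\dis_{2\epsilon}(\widehat\sigma,H)=0$.

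For the threshold-free version, $F_{iu}>F_{lu}+3\epsilon/2$ implies $c_u(i,l)\le\theta<c_u(l,i)$, so that $A_{u,i,l}=1$ and $A_{u,l,i}=0$. Lemma~\ref{copeland} then applies with $\alpha=\beta=3\epsilon/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_main}]
For large $n$ we have $d\ge\zeta^{-2}$ and $(2d+1)^d\le n$. The hypothesis on $mp$ gives $e^{-\zeta^2mp/32}\le n^{-5}$. It also gives $t<1$, and hence $e^{-t^2n_1p/16}=n^{-4}$. Thus $R\le26\Lambda n^{-2}$. The remaining term tends to zero because $n_2p^2\to\infty$.
\end{proof}

\section{Proofs for Section~\ref{sec_gapless}}\label{app_gapless}

\begin{proof}[Proof of Proposition~\ref{connected}]
Let $S=\supp\sP_\sX$, and let $\lambda(s)$ be the infimum of the measures of open balls of radius $s/2$ centered in $S$. It is positive by the covering argument used for $\tau$. Since $S$ is connected, $f(S,y)$ is an interval. So the midpoint of any admissible $I$ equals $f(x_0,y)$ for some $x_0\in S$, and $f(\cdot,y)$ maps the open ball of radius $s/2$ around $x_0$ into $I$.
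\end{proof}

\begin{proof}[Proof of Theorem~\ref{gapless}]
Only the proof of \eqref{complete} changes. Let $E_5$ be the event that, for each $a$, the empirical distribution function of $(f(x_k,z_a))_{k\in[n_1]}$ is uniformly within $t$ of the true one. By Proposition~\ref{bounds}(d), $\Pr(E_5^c)\le2Je^{-2n_1t^2}$. Let $E_6$ be the event that for each $a$ and each item $i$, some $v\in W_a$ has $(i,v)\in\Omega_1$. Then $\Pr(E_1\cap E_6^c)\le Jn_1e^{-\tau_0n_2p/4}$. These two bounds and \eqref{base} sum to at most $R$.

Suppose that $E_1,\dots,E_6$ hold. Let $u\in W_a$ and $F_{iu}>F_{lu}+\epsilon/2$, and write $\phi_k=f(x_k,z_a)$. The interval $I=(\phi_l+2h,\phi_i-2h)$ has length greater than $\epsilon/2-6h\ge\epsilon/4$. Almost surely $x_i,x_l\in\supp\sP_\sX$, so $I$ has probability at least $\lambda$. By $E_5$, it contains at least $(\lambda-2t)n_1$ of the $\phi_k$. For all $v,w\in W_a$, the Lipschitz condition gives
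\[
n_1Q_{iv}\ge|\{k:\phi_k<\phi_i-2h\}|,\qquad n_1Q_{lw}\le|\{k:\phi_k\le\phi_l+2h\}|,
\]
and so $Q_{iv}-Q_{lw}\ge\lambda-2t$. By $E_6$, we can choose $v,w\in W_a$ with $(i,v),(l,w)\in\Omega_1$. By $E_4$, $\widehat Q_{iv}-\widehat Q_{lw}\ge\lambda-4t>2t$. Hence $(v,w)$ certifies $i$ over $l$, and $E_2$ gives \eqref{complete}.

For the last assertion, \eqref{params} gives $t\le8\lambda/50<\lambda/6$, and $R=O(n^{-2})$ as in the proof of Corollary~\ref{cor_main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_connected}]
We build a second model that induces the same orders and satisfies the hypotheses of Theorem~\ref{gapless}. Let $S=\supp\sP_\sX$, let $G_y$ be the distribution function of $f(x,y)$, and put $\varphi_y(x)=G_y(f(x,y))$ for $x\in S$. With $\kappa=|s-s_0|+d_\sY(y,y_0)$, we have
\[
G_{y_0}(s_0-\kappa)\le G_y(s)\le G_{y_0}(s_0+\kappa).
\]
Each $G_{y_0}$ is continuous, so $\varphi_y(x)$ is continuous, and thus uniformly continuous, on $S\times\sY$. By Proposition~\ref{connected}, for $x,x'\in S$ and $s>0$,
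\begin{equation}\label{qgap}
f(x,y)-f(x',y)>s\ \Longrightarrow\ \varphi_y(x)-\varphi_y(x')\ge\lambda(s)>0.
\end{equation}
In particular, $\varphi_y$ and $f(\cdot,y)$ order $S$ in the same way.

Let $\sX'$ be $S$ with the metric $d_\sX(x,x')+\sup_y|\varphi_y(x)-\varphi_y(x')|$, which induces the original topology. Let $\sY'=\{\varphi_y:y\in\sY\}$, with the supremum metric and the image of $\sP_\sY$. Since $y\mapsto\varphi_y$ is continuous, $\sY'$ is compact and its open balls have positive measure. Put $f'(x,\varphi)=\varphi(x)/2$, which satisfies the Lipschitz condition, and take the identity for every scale. Pivot-Rank returns the same output in both models.

Under $\sP_\sX$, each $\varphi(x)$ is uniform on $[0,1]$. So the new model is $(s,2s)$-gapless for every $s$, and every point of $\sY'$ is $r$-discerning with $r(s)=9s$. Also $\varphi(x)=\Pr_{x'}(\varphi(x')<\varphi(x))$ and ties have probability zero, so
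\[
1-\rho(\varphi,\varphi')\ge\bbE_x|\varphi(x)-\varphi'(x)|.
\]
Set $\epsilon'=\lambda(\epsilon)/7$. The right side is continuous on the compact set of pairs with $\norm{\varphi-\varphi'}_\infty\ge\epsilon'/2$. It is positive there because $\varphi,\varphi'$ are continuous and $S$ is the support. Hence every point is $(\epsilon'/2,\delta)$-discriminative for some common $\delta>0$.

Theorem~\ref{gapless}, with $\eta=\delta/20$, now shows that $\dis_{3\epsilon'}=0$ in the new model with probability $1-O(n^{-2})$ when $mp\ge C\log n$. By \eqref{qgap}, a pair separated by more than $\epsilon$ under $f$ is separated by at least $\lambda(\epsilon)/2>3\epsilon'$ under $f'$. So $\dis_\epsilon=0$ in the original model.
\end{proof}

\section{Technical Lemmas}\label{app_lemmas}

We first treat User-Distance and then the construction of the rankings. Except in Lemma~\ref{distance}, the features are fixed and probabilities refer to the sampling and the splitting.

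\subsection{Lemmas for User-Distance}

Lemma~\ref{sampling} shows that a user's own ratings suffice to estimate quantiles and losses.

\begin{lemma}\label{sampling}
Let $s\in(0,1]$.
\begin{enumerate}
\item[(a)] Except with probability $3n^2e^{-s^2n_1p/16}$, $|\widehat Q_{iv}-Q_{iv}|\le s$ for all $(i,v)\in\Omega_1$.
\item[(b)] Except with probability $3n(2d+1)^de^{-s^2n_1p/32}$, $|L_v(\pi;N_2(v))-L_v(\pi)|\le s$ for all $v$ and all $\pi\in\Pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Proposition~\ref{bounds}(a), each set $N_1(v)$ or $N_2(v)$ has at least $n_1p/4$ elements, except with probability $e^{-n_1p/16}$. Given its size $k$, it is a uniformly random $k$-subset $S$ of $[n_1]$.

For any fixed $i$, whether or not it lies in $S$, the variable $q_v(i;S)$ has mean $Q_{iv}$ and changes by at most $1/k$ when one element of $S$ is exchanged. Proposition~\ref{bounds}(c) bounds its probability of deviating by more than $s$ by $2e^{-ks^2/2}$. A union bound over $(i,v)$ proves (a).

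For (b), we may assume that $n_1p\ge8$, since otherwise the bound exceeds one. Condition on $\Omega_1$, which fixes $\Pi$ and is independent of $\Omega_2$. For $k\ge2$, the variable $L_v(\pi;S)$ has mean $L_v(\pi)$ and changes by at most $2/k$ under an exchange. Its deviation probability is at most $2e^{-ks^2/8}$. Take a union bound over $v$ and $\pi$.
\end{proof}

Call an ordered pair of items $(i,j)$ \emph{unanimous} for a set of users $W$ if $H_{iv}>H_{jv}$ for all $v\in W$. Lemma~\ref{borda} shows that an approximation to the average quantile vector of $W$ orders most unanimous pairs correctly. No margin is needed.

\begin{lemma}\label{borda}
Let $W$ be nonempty and $b_i=|W|^{-1}\sum_{v\in W}Q_{iv}$. If $\|\tilde b-b\|\le\xi\sqrt{n_1}$ and $\pi$ sorts $\tilde b$, then $\pi$ reverses at most $8\xi n_1^2$ pairs that are unanimous for $W$.
\end{lemma}

\begin{proof}
Fix $i$, and let $S$ be a set of items such that $(i,j)$ is unanimous for every $j\in S$. For $v\in W$ and $j\in S$, each term of
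\[
n_1(Q_{iv}-Q_{jv})=\sum_k\big[\psi(H_{iv}-H_{kv})-\psi(H_{jv}-H_{kv})\big]
\]
is nonnegative. Keep the terms with $k\in S$, for which $\psi(H_{iv}-H_{kv})=1$. Summing over $j\in S$, using $\psi(s)+\psi(-s)=1$, and averaging over $v$ gives
\begin{equation}\label{spread}
\sum_{j\in S}(b_i-b_j)\ge\frac{|S|^2}{2n_1}.
\end{equation}

Let $e_i=|\tilde b_i-b_i|$. If $\pi$ reverses a unanimous pair $(i,j)$, then $\tilde b_i\le\tilde b_j$, and so $b_i-b_j\le2\max(e_i,e_j)$. For fixed $i$, apply \eqref{spread} to the set of $j$ such that $(i,j)$ is unanimous and $b_i-b_j\le2e_i$. It shows that this set has at most $4n_1e_i$ elements. By the same argument with all orders reversed, for fixed $j$ at most $4n_1e_j$ items $i$ have $(i,j)$ unanimous and $b_i-b_j\le2e_j$. The number of reversed pairs is thus at most $8n_1\sum_ie_i\le8\xi n_1^2$.
\end{proof}

Lemma~\ref{list} shows that the list $\Pi$ contains a good ranking for every large set of users.

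\begin{lemma}\label{list}
Let $d\ge\zeta^{-2}$. Except with probability $5n^2e^{-\zeta^2mp/32}$, for every $W$ with $|W|\ge\tau_0n_2/2$, some $\pi\in\Pi$ reverses at most $0.44\Delta\binom{n_1}2$ pairs that are unanimous for $W$.
\end{lemma}

\begin{proof}
For a fixed $M\in[0,1]^{n_1\times n_2}$, let $\widetilde M$ equal $\frac2pM$ on $\Omega_1$ and zero elsewhere. The matrix $\widetilde M-M$ is a sum of independent centered matrices, one for each entry. They have norm at most $2/p$, and the variance parameter is at most $2n/p$. Proposition~\ref{bounds}(e) gives
\[
\Pr\big(\|\widetilde M-M\|>\zeta\sqrt{n_1n_2}\big)\le2ne^{-3\zeta^2mp/16}.
\]
Apply this to $Q$ and to the all-ones matrix $O$, and apply Lemma~\ref{sampling}(a) with $s=\zeta$. The total failure probability is within the stated bound. Outside these failures, $\|\widetilde O\|\le2\sqrt{n_1n_2}$ and $|Z-\widetilde Q|\le\zeta\widetilde O$ entrywise. It follows that
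\[
\norm{Z-Q}\le\zeta\|\widetilde O\|+\|\widetilde Q-Q\|\le3\zeta\sqrt{n_1n_2}.
\]

Let $P$ be the orthogonal projection onto the span of $\omega_1,\dots,\omega_{d'}$. Write $s_{d+1}$ for the $(d+1)$th singular value, taken to be zero if there is none. The entries of $Q$ lie in $[0,1]$, so $s_{d+1}(Q)\le\sqrt{n_1n_2/d}\le\zeta\sqrt{n_1n_2}$. By Weyl's inequality,
\[
\norm{(I-P)Q}\le s_{d+1}(Z)+\norm{Z-Q}\le s_{d+1}(Q)+2\norm{Z-Q}\le7\zeta\sqrt{n_1n_2}.
\]
The vector in Lemma~\ref{borda} is $b=Q\bm1_W/|W|$. Hence
\[
\norm{(I-P)b}\le7\zeta\sqrt{n_1n_2/|W|}\le10\zeta\sqrt{n_1/\tau_0}.
\]
Let $a_s$ be an integer nearest to $d\langle b,\omega_s\rangle/\sqrt{n_1}$. Then $|a_s|\le d$, because $\norm b\le\sqrt{n_1}$. The vector $\tilde b=(\sqrt{n_1}/d)\sum_sa_s\omega_s$ is sorted by a member of $\Pi$, and $\|\tilde b-Pb\|\le\sqrt{n_1/d}\le\zeta\sqrt{n_1}$. So Lemma~\ref{borda} applies with $\xi=11\zeta/\sqrt{\tau_0}=11\Delta/800$. Finally, $8\xi n_1^2\le32\xi\binom{n_1}2=0.44\Delta\binom{n_1}2$.
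\end{proof}

Lemma~\ref{distance} combines these facts. The events $E_1,E_2,E_3$ are defined in the proof of Theorem~\ref{main}.

\begin{lemma}\label{distance}
In the setting of Theorem~\ref{main}, $E_1\cap E_2\cap E_3$ fails with probability at most $11\Lambda n^2(2d+1)^de^{-\zeta^2mp/32}$.
\end{lemma}

\begin{proof}
Each $|W_a|$ is binomial with mean at least $\tau_0n_2$, so $\Pr(E_1^c)\le Je^{-\tau_0n_2/8}$. Let $K(u,v)$ be the fraction of pairs of items that $u$ and $v$ order strictly oppositely. Consider the following statements.
\begin{enumerate}
\item[(i)] For every $a$, at most a fraction $r(\eta)+\zeta$ of the pairs $\{i,j\}$ have $|f(x_i,z_a)-f(x_j,z_a)|\le2\eta$.
\item[(ii)] $K(u,v)>\delta-\zeta$ whenever $d_\sY(y_u,y_v)\ge\epsilon/2$.
\end{enumerate}
Condition on the user features. The fraction in (i) has mean less than $r(\eta)$, since $z_a$ is $r$-discerning. Almost surely, the fraction in (ii) has mean $1-\rho(y_u,y_v)>\delta$. Each changes by at most $2/n_1$ when one item feature changes. By Proposition~\ref{bounds}(b), (i) and (ii) hold except with probability $(J+n^2)e^{-n_1\zeta^2/2}$.

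Assume $E_1$, (i), (ii), the conclusion of Lemma~\ref{list}, and that of Lemma~\ref{sampling}(b) with $s=\zeta$. Since $J\le\Lambda$ and $\zeta^2\le\tau_0$, the failure probabilities sum to at most the stated bound.

To prove $E_2$, fix $a$ and take $\pi$ from Lemma~\ref{list} for $W=W_a$. Since $h\le\eta$, every pair not counted in (i) is unanimous for $W_a$ in one direction. So every $v\in W_a$ has
\[
L_v(\pi;N_2(v))\le L_v(\pi)+\zeta\le r(\eta)+2\zeta+0.44\Delta\le r(\eta)+\Delta/2.
\]
Thus $D(u,v)\le2r(\eta)+\Delta\le\theta$ for all $u,v\in W_a$.

To prove $E_3$, note that if $u$ and $v$ order a pair strictly oppositely, then any ranking disagrees with one of them on that pair. Hence $L_u(\pi)+L_v(\pi)\ge K(u,v)$ for every $\pi$. If $d_\sY(y_u,y_v)\ge\epsilon/2$, then $D(u,v)\ge K(u,v)-2\zeta>\delta-3\zeta>\theta$.
\end{proof}

\subsection{Lemmas for Constructing the Rankings}

Lemma~\ref{pivot} certifies all pairs across a unanimous cut. Its first error term does not depend on the number of items.

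\begin{lemma}\label{pivot}
Let $W$ be a set of $M\ge1$ users, and let $U,V$ be sets of items such that every pair in $U\times V$ is unanimous for $W$. Except with probability
\[
8e^{-Mp^2/4}+2n_1^2e^{-Mp/16},
\]
every $(i,l)\in U\times V$ is certified through an observed pivot by a pair of users in $W$.
\end{lemma}

\begin{proof}
Put $\gamma=2e^{-Mp^2/4}$. We may assume that $\gamma\le1/4$, since otherwise the bound exceeds one. For distinct items, write $i\succeq k$ if $H_{iv}\ge H_{kv}$ for at least half of the users $v\in W$. At least one of $i\succeq k$ and $k\succeq i$ holds. When $i\succeq k$, define
\[
S_{ik}=\{v\in W:H_{iv}\ge H_{kv},\ (i,v)\in\Omega\},\qquad T_{ik}=\{v\in W:H_{iv}\ge H_{kv},\ (k,v)\in\Omega\}.
\]
Their sizes are binomial with mean at least $Mp/2$. Let $G$ be the event that all of these sets have size at least $Mp/4$. By Proposition~\ref{bounds}(a), $\Pr(G^c)\le2n_1^2e^{-Mp/16}$.

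For $i\in U$ and $l\in V$, let
\[
U_i=\{k\in U\setminus\{i\}:i\succeq k\},\qquad V_l=\{k\in V\setminus\{l\}:k\succeq l\}.
\]
These sets are disjoint. By unanimity, every $k\in U_i\cup V_l$ satisfies $i\succeq k$ and $k\succeq l$.

Fix $(i,l)$ and condition on rows $i$ and $l$ of $\Omega$. If some $v\in W$ has rated both items, then $(v,v)$ is a certificate. This fails with probability $(1-p^2)^M\le e^{-Mp^2}$. The two rows also determine $S_{ik}$ and $T_{kl}$ for all $k\in U_i\cup V_l$. Such a $k$ is an observed pivot if it is rated by a member of $S_{ik}$ and by a member of $T_{kl}$. When both sets have size at least $Mp/4$, this fails with conditional probability at most $2(1-p)^{Mp/4}\le\gamma$. Different $k$ use different rows of $\Omega$, so these failures are conditionally independent. Therefore
\begin{equation}\label{onepair}
\Pr\big(G\text{ holds and $(i,l)$ has no such certificate}\big)\le e^{-Mp^2}\gamma^{|U_i|+|V_l|}.
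\end{equation}

Among any $s$ items of $U$, each of the $\binom s2$ pairs is related by $\succeq$ in some direction. So one of these items has $|U_i|\ge(s-1)/2$. Hence the $s$th smallest of the numbers $|U_i|$ is at least $(s-1)/2$, and
\[
\sum_{i\in U}\gamma^{|U_i|}\le\sum_{s\ge1}\gamma^{(s-1)/2}\le2.
\]
Likewise $\sum_{l\in V}\gamma^{|V_l|}\le2$. The sum of \eqref{onepair} over $U\times V$ is thus at most $4e^{-Mp^2}$. Adding $\Pr(G^c)$ completes the proof.
\end{proof}

The last lemma is a two-parameter form of the Copeland lemma of \citet{ks}; see also \citet{ajtai}.

\begin{lemma}\label{copeland}
Fix $u$ and $\alpha,\beta\ge0$. Assume that $F_{iu}>F_{lu}+\alpha$ implies $A_{u,i,l}=1$, and that $A_{u,i,l}=1$ implies $F_{lu}\le F_{iu}+\beta$. Then $F_{iu}>F_{ju}+\alpha+\beta$ implies $\widehat\sigma(i,u)>\widehat\sigma(j,u)$.
\end{lemma}

\begin{proof}
If $A_{u,j,l}=1$, then $F_{lu}\le F_{ju}+\beta<F_{iu}-\alpha$, so $A_{u,i,l}=1$. Moreover $A_{u,i,i}=1$ and $A_{u,j,i}=0$. Hence $\sum_lA_{u,i,l}>\sum_lA_{u,j,l}$.
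\end{proof}

\section{Proofs for Section~\ref{sec_lower}}\label{app_lower}

In both models $f$ satisfies the Lipschitz condition, and $f(x,y)$ has density at most one. So $\Pr(|f(x,y)-f(x',y)|\le2s)\le4s<r(s)$. The discriminative condition is vacuous in the first model, and holds in the second because $\rho(1,-1)=0$. Also $r(\eta)=\epsilon/4<\delta/2$. The further requirements $\eta<\epsilon/2$ and $r(\epsilon/2)\ge\delta$ of \citet{ks} hold as well.

\begin{proof}[Proof of Theorem~\ref{lower_gap}]
We draw the scales at random, independently of the features and of $\Omega$. Let $\nu_1,\dots,\nu_{n_2}$ be independent and uniform on $[0,1]$. Put $w=1+1/n_1$, $\gamma=1/(100n_2)$ and
\[
g_u(z)=\begin{cases}z-3,&z<-w,\\ \nu_u+\gamma z,&|z|\le w,\\ z+3,&z>w.\end{cases}
\]
Each $g_u$ is strictly increasing. Let $E$ be the event that exactly one item lies in $[-w,-1]$, exactly one lies in $[1,w]$, and no user rates both. Then
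\[
\Pr(E)=n_1(n_1-1)\Big(\frac1{2n_1}\Big)^2\Big(1-\frac1{n_1}\Big)^{n_1-2}(1-p^2)^{n_2}\ge\frac{(1-p^2)^{n_2}}{4e}.
\]

On $E$, condition on $\Omega$, on the indices $i<j$ of these two items, on the unordered pair $\{a,b\}$ of their features, and on all other features. The assignments $(x_i,x_j)=(a,b)$ and $(x_i,x_j)=(b,a)$ are equally likely. The ratings of all other items are the same under both assignments and do not involve the $\nu_u$. A user who rates exactly one of $i,j$ reports $\nu_u+\gamma a$ under one assignment and $\nu_u+\gamma b$ under the other. These two laws are at total variation distance $\gamma|a-b|\le4\gamma$. So the two laws of the entire data are at distance at most $4n_2\gamma=0.04$.

It follows that $\widehat\sigma(\cdot,1)$ misorders $i$ and $j$ with conditional probability at least $0.48$. Their utilities differ by at least $2>3\epsilon$. Since $0.48/(4e)>1/24$, the stated bound holds on average over $\nu$, and therefore for some fixed $\nu$.
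\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower_log}]
Suppose that $n_1\le n_2$. With probability $1-(1-(1-p)^m)^n\ge1-\exp(-n(1-p)^m)$, some user has no observed rating. Condition on such an $\Omega$, and let $u$ be the first such user. The sign $y_u$ is independent of the data and the item features. With probability $0.49$ we have $|x_1-x_2|>0.3\ge3\epsilon$, and then this pair is misordered for $u$ with probability $1/2$.

Suppose that $n_1>n_2$. With the same probability, some item has no observed rating. Condition on such an $\Omega$, let $i$ be the first such item, and fix $j\ne i$. The feature $x_i$ is independent of the data and the other features. With probability $0.2$ we have $x_j\in[0.4,0.6]$. In that case, each of the events $x_i>x_j+0.3$ and $x_i<x_j-0.3$ has conditional probability at least $0.1$. Whichever order is returned for user $1$, one of these events makes it an error.

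In both cases the conditional probability of an error is at least $1/50$.
\end{proof}

\section{Useful Bounds}\label{app_bounds}

\begin{prop}\label{bounds}
Let $s>0$.
\begin{enumerate}
\item[(a)] (Chernoff.) If $X$ is binomial with mean at least $\mu$, then $\Pr(X<\mu/2)\le e^{-\mu/8}$.
\item[(b)] \citep{mcdiarmid} If a function $X$ of $k$ independent variables changes by at most $c$ when one variable changes, then each of $\Pr(X-\bbE X\ge s)$ and $\Pr(X-\bbE X\le-s)$ is at most $\exp(-2s^2/(kc^2))$.
\item[(c)] If a function $X$ of a uniformly random $k$-subset of a finite set changes by at most $c$ when one element is exchanged, then $\Pr(|X-\bbE X|>s)\le2\exp(-s^2/(2kc^2))$.
\item[(d)] \citep{massart} The empirical distribution function of $k$ i.i.d.\ real variables is uniformly within $s$ of the true one, except with probability $2e^{-2ks^2}$.
\item[(e)] \citep[Theorem 1.6]{tropp} Let $X_j$ be independent centered $n_1\times n_2$ matrices with $\norm{X_j}\le c$. If $\|\sum_j\bbE X_jX_j^\top\|$ and $\|\sum_j\bbE X_j^\top X_j\|$ are at most $v$, then
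\[
\Pr\Big(\Big\|\sum_jX_j\Big\|\ge s\Big)\le(n_1+n_2)\exp\Big(-\frac{s^2/2}{v+cs/3}\Big).
\]
\end{enumerate}
\end{prop}

Part (c) is Azuma's inequality for the martingale that reveals the elements in random order. Its increments are at most $c$, because transposing two possible values of the next element couples the completed sets so that they differ by at most one exchange.

\end{document}
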